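# GENERIC IDENTIFIABILITY OF LATENT MODES AND THEIR UNKNOWN DIFFUSION NETWORK IN MINIMAL SPATIAL FACTOR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Latent causal discovery from spatial data usually relies on supplied geometry or on sites that load on a single latent. We show that diffusion can replace both. Each latent mode excites a union of unknown units, and the excitation diffuses for an unknown time over an unknown weighted network. Every site observes all modes through its own unknown smooth invertible map, with additive noise of known law. The latents have full support and are otherwise arbitrary. Suppose that the network is connected, has maximum degree $\kappa$ and is sufficiently large relative to the excited units, and that there are at least $\kappa+6$ modes. We prove that, for almost all weights, times and amplitudes, every observationally equivalent model with no more edges and no more independent units is the true one. The latents are determined up to permutation, scaling and translation, every edge is determined, and the edge weights and diffusion times are determined up to the unit of time. The required number of modes does not grow with the number of sites. For recovery of the weighted network it is optimal up to an additive constant: $\kappa-3$ modes do not suffice in general.

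## 1 INTRODUCTION

Spatial systems are often recorded at thousands of sites and driven by a few mechanisms. Latent causal discovery represents the $L$ site signals by $D\ll L$ latent time series and learns a causal graph among them (Wang et al., 2025; Brouillard et al., 2026). That graph has a meaning only if the data determine the latent coordinates.

Anonymous (2027) introduced incidence-structured spatial factors (ISF), in which each mode loads on a weighted union of hyperedges. They identify the latents when the incidence is known and has anchor and bridge sites. They also show that two incidences with one pairwise operator can carry different latent coordinates. Their model can smooth each footprint with a heat kernel, and smoothing improves their benchmark results. Their ISF theorems exclude it. The obstruction is basic: after any amount of smoothing, every site loads on every mode and no anchor remains.

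We show that smoothing supplies far more information than the anchors it destroys. Generically, it determines the latents without the incidence and without the pairwise operator. It also determines the network on which the diffusion took place. This holds although the sensors are nonlinear and uncalibrated, and although the data contain only one snapshot of the diffusion for each mode.

Our contributions are:

- An identifiability theorem for the latents, the weighted network, the diffusion times and the sources. It holds for almost all parameters on large networks of degree at most $D-6$, against competitors with no more edges and units (Theorem 1).
- Counterexamples showing that the degree condition is optimal up to an additive constant for network recovery, and that genericity and the bound on the competitor cannot be dropped (Proposition 1).

The results concern population laws. Genericity covers all edge weights and the diagonal of the generator, so a particular operator, such as that of the unweighted grid, may be exceptional.

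## 2 RELATED WORK

**Latent causal discovery from spatial data.** Wang et al. (2025) identify latents whose footprints come from a linearly independent family over given site coordinates. Brouillard et al. (2026) give each site one latent parent. The ISF results of Anonymous (2027), including their anchor-free examples, use a given incidence and no smoothing. We take from that paper the observation model, the smoothed factor and the reduction to affine equivalence, which builds on Lyu & Fu (2022).

**Identifiability.** Conditions on the decoder commonly use zeros of its Jacobian. Examples are structural sparsity (Zheng et al., 2022), anchor features (Moran & Krishnan, 2026) and unique children (Kim & Zhou, 2026). Our Jacobian has no zero entry. Like Li et al. (2026), we compare the truth with competitors that have no more links. The unknown site gains that remain after the affine reduction also occur in blind calibration, where Li et al. (2017) assume a known dictionary.

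**Learning networks from diffused signals.** Thanou et al. (2017) fit signals by sparse combinations of heat kernels of an unknown graph. This is the closest model to ours, but they observe the signals linearly and their contribution is an algorithm. Segarra et al. (2017) recover a sparse operator from eigenvectors revealed by stationary signals. Under low-rank excitation, He & Wai (2021) recover central nodes. We know of no earlier theorem that recovers the whole network from a bounded number of latent diffused modes under unknown mixing and unknown sensor maps.

**Proof techniques.** Deducing generic uniqueness from the rank-one elements of a tangent space follows the approach of Chiantini & Ottaviani (2012) to tensors. Differentiating a generic linear dependence to obtain a low-rank operator is an idea in the line of Flanders (1962) and Amitsur (1965). Emmrich et al. (2023) use Galois symmetry to show that minors of graph eigenvector matrices are nonzero. We prove the versions that we need.

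## 3 PROBLEM SETUP

**Observations.** Let $V$ be a set of $L$ sites. For $t\in[T]$ we observe

$$X_v^{(t)}=g_v\big(F_v^\top Z^{(t)}\big)+\varepsilon_v^{(t)},\qquad v\in V. \tag{1}$$

Here $Z^{(t)}\in\mathbb R^D$, and $F\in\mathbb R^{L\times D}$ has rows $F_v^\top$ and columns $f_1,\dots,f_D$.

**Standing assumptions.** Every compared model satisfies the assumptions of Anonymous (2027).

- (A0) All models share one noise law. The noise is independent of $Z$ and across sites and times, and its characteristic function is nonzero almost everywhere.
- (A1) Each $g_v$ is a $C^2$ diffeomorphism of $\mathbb R$.
- (A2) $F$ has rank $D$.
- (A3) Each $Z^{(t)}$ has support $\mathbb R^D$.

The latents may be dependent, and $T=1$ is allowed.

**Identifiability target.** Two models are *equivalent* if they give the same law of $X^{(1:T)}$. Hats mark the competitor. The target is

$$Z^{(1:T)}\overset d=\big(J_0\hat Z^{(t)}+z_0\big)_{t\in[T]}\quad\text{with } J_0 \text{ monomial}, \tag{2}$$

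that is, with $J_0$ a permutation matrix times an invertible diagonal matrix.

## 4 DIFFUSED FACTORS ON AN UNKNOWN NETWORK

**Definition 1** (Structure). A structure $\mathfrak s=(\Gamma,U_1,\dots,U_D)$ consists of a connected graph $\Gamma$ on $V$ and nonzero subspaces $U_d\subset\mathbb R^L$. Each $U_d$ is spanned by indicator vectors of sets of sites, the *units* of mode $d$. Their union is the *source* $S_d$, and we require $S_d\neq V$. The *size* of the structure is

$$|\mathfrak s|=|E(\Gamma)|+\sum_d\dim U_d .$$

Sources may overlap or coincide, and units need not be connected in $\Gamma$.

**Definition 2** (Diffused factor). The parameters of a structure are:

- a symmetric *generator* $A$ with arbitrary diagonal, positive entries on the edges of $\Gamma$ and zeros elsewhere;
- times $\gamma_d>0$;
- amplitudes $u_d\in U_d$ that are positive on $S_d$.

Let $\psi$ be the positive unit Perron vector of $A$, and let $\nu=\mathrm{diag}(\psi)^{-2}$. The factor has columns

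$$f_d=e^{\gamma_dA}b_d,\qquad b_d=\nu u_d . \tag{3}$$

"Almost all" refers to Lebesgue measure on these parameters.

**Relation to ISF.** Let $\Delta$ be a normalized hypergraph Laplacian and take $A=-\Delta$. Then $\psi^2$ is proportional to the degree vector, so $\nu$ is the degree normalization and (3) is the smoothed ISF. Our model lets the entire pairwise operator be unknown, including its diagonal.

**Unit of time.** For $\alpha>0$, replacing $(A,\gamma)$ by $(\alpha A+\beta I,\gamma/\alpha)$ only rescales the columns of $F$. No observation can resolve this ambiguity.

## 5 IDENTIFIABILITY

Proofs are given in Appendices A to D.

**Theorem 1** (Diffusion identifies the latents and the network). *For every $\kappa\ge2$ there is a constant $c_\kappa$ with the following property. Let the true structure $\mathfrak s$ satisfy:*

*(C1)* Degree. *The maximum degree of $\Gamma$ is at most $\kappa$, and $D\ge\kappa+6$.*

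*(C2)* Far field. *With $s=\sum_d|S_d|$ and $\rho=c_\kappa s$, no $\rho$ balls of radius $\rho$ cover $\Gamma$.*

*Then the following holds for almost all $(A,\gamma,u)$, simultaneously for all site maps and latent laws. Let a model of the form (1) and (3), with $D$ modes and any structure $\hat{\mathfrak s}$, be equivalent to the true model, and let both satisfy (A0) to (A3).*

*(a) Its size satisfies $|\hat{\mathfrak s}|\ge|\mathfrak s|$.*

*(b) If $|\hat{\mathfrak s}|=|\mathfrak s|$, then (2) holds.*

*(c) If in addition $\hat\Gamma$ has no more edges than $\Gamma$, then, after relabeling the modes,*

$$\hat\Gamma=\Gamma,\qquad \hat A=\alpha A+\beta I,\qquad \hat\gamma=\gamma/\alpha,\qquad \hat U_d=U_d,\qquad \hat u_d\propto u_d$$

*for some $\alpha>0$ and $\beta\in\mathbb R$.*

The competitor need not be generic and need not satisfy (C1) or (C2). Thus the truth is selected among all equivalent models by minimizing the size and then the number of edges. The units of a mode are recovered through their span.

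Condition (C2) holds for every graph of degree at most $\kappa$ once $L>\rho\,\kappa^{\rho+1}$. On subgraphs of the square lattice, $L>\rho(2\rho+1)^2$ suffices. Ten modes therefore determine all weights of a sufficiently large generic weighted grid, and also determine that the network is a grid. We have not optimized $c_\kappa$.

**Transfer to the causal graph.** Suppose that both latent processes lie in a class of causal models that is closed under monomial affine maps and in which the process law determines the graph. Then (2) identifies the causal graph up to relabeling, as in Anonymous (2027, Proposition 2).

**Why the theorem holds.** The data determine $F$ up to row gains and column mixing. Minimality forces two equivalent models to have the same tangent space there. Changing one diffusion time of the competitor gives a rank-one tangent matrix whose column is spread over almost all sites. We prove that every such tangent matrix moves a single true mode, which aligns the latents. The motion of one mode then reveals the generator.

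### 5.1 Limits of identification

**Proposition 1** (The hypotheses are needed).

*(i) For $2\le D\le\kappa-3$, there are structures of maximum degree $\kappa$ that satisfy (C2) and for which conclusion (c) fails at almost all parameters.*

*(ii) There are structures satisfying (C1) and (C2) for which conclusion (b) fails at some parameters.*

*(iii) Without a bound on the size of the competitor, (2) fails for every rank-$D$ diffused factor with $D\ge2$ and a suitable latent law.*

Part (ii) uses the six-site twin of Anonymous (2027). Its ambiguity survives diffusion for equal times. By Theorem 1, it disappears for generic parameters.

## 6 CONCLUSION

On a large sparse network with generic weights, slightly more modes than the maximum degree determine the minimal diffused model. Smoothing removes the anchors, but it lets the data identify both the latents and the geometry that spatial factor models usually take as input. Prescribed or tied edge weights, the smallest admissible number of sites and finite-sample estimation are not treated here.

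## A GENERIC GENERATORS

Write $\Gamma[v]$ for the closed neighborhood of $v$, and $[M,A]=MA-AM$. Let $Q=[q_1,\dots,q_L]$ be an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_k$. When the spectrum is simple, the matrices that commute with $A$ form the algebra $\mathbb R[A]$ of polynomials in $A$.

**Lemma 1** (Irreducibility). *Let $\Gamma$ be connected. Let $\mathcal E$ consist of the complex symmetric matrices supported on the diagonal and the edges of $\Gamma$ that have distinct eigenvalues, together with an ordering of these eigenvalues. Suppose that an algebraic identity among the matrix, its eigenvalues and its eigenlines fails at one point of $\mathcal E$. Then, for almost every generator, it fails for every ordering.*

*Proof.* The variety $\mathcal E$ is an unramified cover of the complement of a complex hypersurface. This complement is connected, so every point of $\mathcal E$ can be joined to a point over a diagonal matrix. Such a point matches eigenvalue labels with sites, and the points with a given matching form a connected set.

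For an edge $\{v,x\}$, rotating the $(v,x)$ coordinate plane through $\pi/2$ gives a path in $\mathcal E$ that exchanges the two labels. Edge transpositions generate the symmetric group. So $\mathcal E$ is connected and smooth, hence irreducible. A proper closed subvariety projects into a hypersurface, whose real points form a null set. □

**Lemma 2** (Generic parameters). *For every structure and almost all parameters:*

*(G1) The $\lambda_k$ are linearly independent over $\mathbb Q$, and every minor of $Q$ is nonzero.*

*(G2) $q_k^\top b_d\ne0$ for all $k,d$. Also $Ab_d\notin\nu U_d$, and $u_d$ lies in no proper rational subspace of $U_d$.*

*(G3) The entries of $F$ are algebraically independent over the field $\Bbbk$ of reals that are algebraic over $\mathbb Q(A,\gamma,u)$.*

*(G4) If $L>D+1$, no vector in $Af_d+\operatorname{col}F$ vanishes at $D+1$ sites.*

*Proof.* Each of the countably many conditions in (G1) holds at a suitably labeled diagonal matrix, so Lemma 1 applies.

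For (G2), let $u$ be the indicator of a unit. Clearly $\psi^\top\nu u>0$. Suppose that $\sum_vq_k(v)q_l(v)^{-2}u_v$ vanishes identically on $\mathcal E$ for some $k\ne l$. By relabeling, it then vanishes for all $k\neq l$. This gives $\nu u\propto\psi$, which is impossible because $u$ has a zero. So, for almost every $A$, each functional $q_k^\top\nu$ is nonzero on $U_d$. Next, $\nu U_d$ contains no eigenvector, by (G1) and $S_d\ne V$. It is therefore not $A$-invariant. Thus (G2) excludes only countably many proper subspaces of $U_d$.

For fixed $A$ and $u$, a nonzero polynomial in the $\gamma_d$ and the $e^{\gamma_d\lambda_k}$ is a nonzero analytic function of $\gamma$, by (G1). These numbers are therefore algebraically independent over $\mathbb Q(A,u)$ for almost every $\gamma$. Since $q_k^\top f_d=e^{\gamma_d\lambda_k}q_k^\top b_d$, (G3) follows.

For (G4), let $Y$ be a set of $D+1$ sites. By (G3), it suffices that the $Y$-minor of $[F,Af_d]$ is a nonzero polynomial in $F$. Take an edge from $v\in Y$ to $x\notin Y$, and another site $v'\in Y$. For $f_d=e_x+ce_{v'}$ with small $c\neq0$, the restrictions of $f_d$ and $Af_d$ to $Y$ are independent. The other columns can complete them to a basis. □

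We will use two consequences of (G1). A nonzero combination of $j$ eigenvectors vanishes at fewer than $j$ sites. A nonzero vector supported on $j$ sites is orthogonal to fewer than $j$ eigenvectors.

**Lemma 3** (Local functions of the generator). *The following holds for almost every $A$. Let $v,v'$ be at distance three, and let $R\in\mathbb R[A]$. If $Re_v$ is supported on $\Gamma[v]$ and $Re_{v'}$ on $\Gamma[v']$, then $R\in\operatorname{span}(I,A)$.*

*Proof.* Extend a geodesic $v,v_1,v_2,v'$ to a spanning tree with adjacency matrix $B$. Order the sites, beginning with this geodesic, so that each initial segment is a subtree. Every $x\notin\{v,v_1\}$ has an earlier site $\pi(x)\in\{v,v'\}$ that is not adjacent to it in $\Gamma$.

Consider the $L-2$ functionals $p\mapsto p(A)_{x,\pi(x)}$ on polynomials of degree less than $L$. Take $A=\mathrm{diag}(a)+\epsilon B$ with distinct $a_x$. If $y_0,\dots,y_\ell$ is the tree path from $\pi(x)$ to $x$, expansion in walks gives

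$$\epsilon^{-\ell}p(A)_{x,\pi(x)}\longrightarrow p[a_{y_0},\dots,a_{y_\ell}]\qquad(\epsilon\to0).$$

This divided difference involves $p(a_x)$ with a nonzero coefficient, and otherwise only values at earlier sites. The limiting functionals are therefore independent. Independence is the nonvanishing of a polynomial in $A$, so it holds almost everywhere. The common kernel then has dimension two, and it contains the polynomials of degree at most one. □

For the rest of Appendices A to C, assume (C1) and put $n=\kappa+5$ and $m=\binom n4$.

**Lemma 4** (Neighborhoods in general position). *Let $L\ge m(\kappa+1)+n$. The following holds for almost every $A$. Let $Y\in\mathbb R^{L\times n}$ consist of $n$ distinct columns of $Q$, and let $\Xi'\subset\mathbb C^n$ have dimension four. Among any $m$ sites with disjoint closed neighborhoods, there is a site $v$ such that the rows $Y_x$, $x\in\Gamma[v]$, are independent modulo $\Xi'$.*

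*Proof.* Fix the $m$ sites. Let $\mathcal Z$ be the set of $Y\in\mathbb C^{L\times n}$ that violate the conclusion for some $\Xi'$. It is Zariski closed because the Grassmannian is projective, and it is invariant under column scaling. By Lemma 1 and continuity, it suffices to find one generator with $n$ simple eigenvalues whose eigenvector matrix is outside $\mathcal Z$.

Label the sites as $v_K$ by the four-element sets $K\subset[n]$. Choose a surjective coloring $c:V\to[n]$ that maps each $\Gamma[v_K]$ injectively into $[n]\setminus K$. Put $Y^0_{xd}=\mathbf 1[c(x)=d]$. Every $\Xi'$ projects isomorphically onto some $\mathbb C^K$, and then $v_K$ satisfies the conclusion. Hence $Y^0\notin\mathcal Z$.

Let $B$ be the adjacency matrix of $\Gamma$, and let $\mu_1,\dots,\mu_n$ be distinct. Consider the equations

$$(\mu_d-a_x)Y_{xd}=\epsilon(BY)_{xd},\qquad Y_{x,c(x)}=1,$$

in $a$ and the remaining entries of $Y$. At $\epsilon=0$ they have the solution $a_x=\mu_{c(x)}$, $Y=Y^0$, with an invertible diagonal Jacobian. So they have a solution that is analytic in $\epsilon$, with Taylor coefficients rational in $\mu$. The columns of $Y$ are eigenvectors of $A=\mathrm{diag}(a)+\epsilon B$.

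It remains to make the $\mu_d$ simple. Suppose that $\mu_d$ is the largest of them and that $\epsilon>0$ is small. Solving for column $d$ outside color $d$ by a Neumann series shows that this column is nonnegative. It is thus the Perron vector, and $\mu_d$ is simple. Consequently, for each $d$, the derivative of the characteristic polynomial at $\mu_d$ is a power series in $\epsilon$ with a coefficient that is a nonzero rational function of $\mu$. For generic $\mu$ and small $\epsilon>0$, all $n$ eigenvalues are simple and $Y\notin\mathcal Z$. □

## B THE TANGENT SPACE

Fix parameters that satisfy Lemmas 2 to 4. For invertible diagonal $C$ and invertible $J$, define

$$\Phi(A,\gamma,u,C,J)=CFJ .$$

This map has $D+3$ *gauge* symmetries. They are the two changes $A\mapsto\alpha A+\beta I$ and the rescalings of each $u_d$ and of $C$, compensated in $\gamma$ and $J$. Let $\mathcal X$ be the image of $d\Phi$ at $C=I$, $J=I$.

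**Proposition 2** (Rank-one tangent matrices). *Under (C1) and (C2):*

*(a) The kernel of $d\Phi$ consists of the gauge directions.*

*(b) If $w\xi^\top\in\mathcal X$ and $\xi$ has at least two nonzero entries, some vector in $w+\operatorname{col}F$ vanishes at $D+1$ sites.*

*(c) If $we_d^\top\in\mathcal X$, then $w\in e^{\gamma_dA}(\nu U_d+\mathbb RAb_d)+\operatorname{col}F$.*

### B.1 A linear description

Let $\mathcal T$ be the space of variations $\zeta=(\dot A,\dot\gamma,\dot u,\dot C)$. Differentiating $f_d=\sum_ke^{\gamma_d\lambda_k}(q_k^\top b_d)q_k$ shows that column $d$ of $d\Phi(\zeta,\dot J)$ is $M_d(\zeta)f_d+F\dot Je_d$, where

$$M_d(\zeta)=\dot C+\dot QQ^\top+\sum_k\Big(\dot\gamma_d\lambda_k+\gamma_d\dot\lambda_k+\frac{\dot q_k^\top b_d+q_k^\top\dot b_d}{q_k^\top b_d}\Big)q_kq_k^\top .$$

The linear maps $\zeta\mapsto M_d(\zeta)$ have coefficients in $\Bbbk$, so $F$ is generic with respect to them. Put

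$$N=\dot A+[\dot C,A],\qquad R=\sum_k\dot\lambda_kq_kq_k^\top .$$

Row and column $v$ of $N$ are supported on $\Gamma[v]$. Since $\dot QQ^\top$ is antisymmetric and $\dot A=[\dot QQ^\top,A]+R$, we have

$$[M_d,A]=N-R, \tag{4}$$

$$M_db_d=\dot Cb_d+\dot b_d+\dot\gamma_dAb_d+\gamma_dRb_d . \tag{5}$$

**Lemma 5** (Dimension bound). *Let $\mathcal I\subset[D]$ have $n$ elements, and let $\Xi\subset\mathbb R^{\mathcal I}$ have dimension at most two. The $\zeta\in\mathcal T$ for which every row of $[M_d(\zeta)f_d]_{d\in\mathcal I}$ lies in $\Xi$ form a space of dimension at most*

$$r_0=n+m(\kappa^2+1)(\kappa+1)+1+2s .$$

*Proof.* Complexify, and regard the $f_d$ as free vectors. The tuples for which the bound fails for some two-dimensional $\Xi$ form a Zariski closed set defined over $\Bbbk$. By (G3), it suffices to prove the bound for one tuple. We take $f_d=q_d$.

Impose the $n$ linear conditions $\dot\lambda_d=0$, $d\in\mathcal I$. Put $Y=[q_d]_{d\in\mathcal I}$, $P=[M_dq_d]_{d\in\mathcal I}$ and $\Lambda=\mathrm{diag}(\lambda_d)_{d\in\mathcal I}$. By (4),

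$$NY=P\Lambda-AP .$$

Every row of $NY$ therefore lies in a fixed four-dimensional space $\Xi'\supset\Xi+\Xi\Lambda$.

Call $v$ *bad* if the rows $Y_x$, $x\in\Gamma[v]$, are dependent modulo $\Xi'$. Only bad rows of $N$ can be nonzero. By Lemma 4, a maximal family of bad sites with disjoint closed neighborhoods has fewer than $m$ members. Every bad site is within distance two of a member, so there are at most $m(\kappa^2+1)$ bad sites. Each contributes at most $\kappa+1$ entries of $N$.

Finally, $N=0$ forces its symmetric part $\dot A$ and its antisymmetric part $[\dot C,A]$ to vanish. Then $\dot C$ is scalar, which leaves $1+D+\sum_d\dim U_d\le1+2s$ dimensions. □

### B.2 Proof of Proposition 2

Suppose that

$$M_d(\zeta)f_d+F\dot Je_d=\xi_dw\qquad(d\in[D]). \tag{6}$$

The case $\xi=0$ is allowed. Put $r=r_0+(D+1)(n+1)$. Since $D\le s$, we have $r=O_\kappa(s)$. Let $\mathcal J$ be the set of $j\in[D]$ with $\operatorname{supp}\xi\ne\{j\}$.

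**Step 1: low rank.** Fix $j\in[D]$. By (G3), for each $y\in\mathbb R^L$ there is a derivation $\partial_y$ of the field $\mathbb R$ that vanishes on $\Bbbk$ and satisfies $\partial_yF=ye_j^\top$. To construct it, prescribe its values on a transcendence basis that contains the entries of $F$. We may take it linear in $y$. Applying it to (6) gives

$$M_d(\partial_y\zeta)f_d+\mathbf 1[d=j]\,M_j(\zeta)y+\dot J_{jd}\,y+F(\partial_y\dot J)e_d=\xi_d\,\partial_yw+(\partial_y\xi_d)\,w .$$

Choose $\mathcal I\subset[D]\setminus\{j\}$ with $n$ elements, which (C1) permits. Require $\partial_y\xi_d=0$ and $(\partial_y\dot J)e_d=0$ for $d\in\mathcal I\cup\{j\}$. These are $(D+1)(n+1)$ linear conditions on $y$. Under them, every row of $[M_d(\partial_y\zeta)f_d]_{d\in\mathcal I}$ lies in the span of $(\xi_d)_{d\in\mathcal I}$ and $(\dot J_{jd})_{d\in\mathcal I}$. By Lemma 5, at most $r_0$ further conditions force $\partial_y\zeta=0$. On a subspace of codimension at most $r$, we thus have

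$$\dot J_{jd}\,y=\xi_d\,\partial_yw\quad(d\in\mathcal I),\qquad (M_j+\dot J_{jj}I)y=\xi_j\,\partial_yw . \tag{7}$$

This subspace is nonzero, because (C2) gives $L>r$.

If $\xi_i\neq0$ for some $i\ne j$, put $\eta_j=\dot J_{ji}/\xi_i$ and use only sets $\mathcal I$ that contain $i$. Then $\partial_yw=\eta_jy$ in (7). Otherwise put $\eta_j=0$. Varying $\mathcal I$ gives $\dot J_{jd}=\eta_j\xi_d$ for all $d\neq j$. Hence

$$\dot J=\eta\xi^\top+\mathrm{diag}(\sigma)$$

for some $\sigma\in\mathbb R^D$. By (7), $M_j+\sigma_jI$ has rank at most $r$ for $j\in\mathcal J$.

Replace $w$ by $w-F\eta$, and replace $\dot u_j$ by $\dot u_j+\sigma_ju_j$. The second change absorbs $\mathrm{diag}(\sigma)$ by a gauge direction. From now on,

$$M_df_d=\xi_dw\quad(d\in[D]),\qquad \operatorname{rank}M_j\le r\quad(j\in\mathcal J). \tag{8}$$

**Step 2: low rank forces localization.** Let $M=M_j$ with $j\in\mathcal J$, and put $M'=[M,A]$. By (4),

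$$W:=[M',A]=[N,A] .$$

So $W$ has rank at most $4r$ and at most $\kappa^2+1$ nonzero entries in each row and column. Its nonzero rows lie in the supports of a column basis, and likewise for its nonzero columns. Hence $W$ is supported on $V_0\times V_0$ for a set with $|V_0|\le8r(\kappa^2+1)$.

Let $V_1$ consist of all sources and all sites within distance $3r$ of $V_0$. Let $V_2$ consist of the sites within distance two of $V_1$. We choose $c_\kappa$ so that

$$\rho\ge8r(\kappa^2+1)+s+6r .$$

By (C2), at least $6r\geq D+1$ sites lie outside $V_2$, and some site is at distance more than three from $V_2$.

For $x\notin V_1$, we have $WA^ie_x=0$ for $i\le3r$. Induction on $i$ gives

$$A^iMe_x=MA^ie_x-iM'A^{i-1}e_x\qquad(0\le i\le3r).$$

These $3r+1$ vectors lie in $\operatorname{col}M+\operatorname{col}M'$, which has dimension at most $3r$. They are dependent, so they span an $A$-invariant subspace. Thus $Me_x$ is a combination of those $q_k$ that lie in $\operatorname{col}M+\operatorname{col}M'$. The same argument applies to $M^\top$. We obtain a set $K$ of at most $6r$ indices such that all rows and columns of $M$ outside $V_1$ lie in the span of $Q_K=[q_k]_{k\in K}$.

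By (G1), $Q_K$ has full column rank on the sites outside $V_2$, and hence on those outside $V_1$. There is therefore a matrix $G=Q_K\Theta Q_K^\top$ that agrees with $M$ on $(V\setminus V_1)^2$. Each row or column of $M_0=M-G$ outside $V_1$ lies in the span of $Q_K$ and vanishes outside $V_1$, so it is zero. Hence $M_0$ is supported on $V_1\times V_1$.

We claim that $G=0$. The matrix

$$[[G,A],A]=\sum_{k,l\in K}(\lambda_k-\lambda_l)^2\,\Theta_{kl}\,q_kq_l^\top=W-[[M_0,A],A]$$

vanishes on $(V\setminus V_2)^2$. So $\Theta$ is diagonal and $G\in\mathbb R[A]$. Now (4) reads $R=N-[M_0,A]$, and $R$ agrees with $N$ on all columns outside $V_2$. By the choice of $c_\kappa$, there are two sites at distance three from each other outside $V_2$. Lemma 3 gives

$$R=\alpha A+\beta I . \tag{9}$$

By (5) and (9), the vector $Gb_j=Mb_j-M_0b_j$ is supported on $V_2$. It lies in the span of $Q_K$, so it vanishes. Then (G2) gives $G=0$.

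Thus $M_j$ is supported on $V_1\times V_1$ for every $j\in\mathcal J$. In case (b), any $j$ with $\xi_j\ne0$ belongs to $\mathcal J$, so (8) shows that $w$ vanishes outside $V_1$. This proves (b).

**Step 3: rigidity.** Let $\xi=0$ or $\xi=e_d$. For $j,j'\in\mathcal J$, the difference $M_j-M_{j'}$ commutes with $A$ and has a zero column. By (G1) it vanishes. The common matrix $M$ satisfies $Mf_j=0$ for all $j\in\mathcal J$.

By (4) and (9), $M$ lies in the space $\mathcal L$ of matrices $H$ that are supported on $V_1\times V_1$ and for which each row $v$ of $[H,A]$ is supported on $\Gamma[v]$. This space is defined over $\Bbbk$.

The map $H\mapsto(Hq_j)_{j\in\mathcal J}$ is injective on $\mathcal L$. Indeed, $Hq_j=0$ gives $[H,A]q_j=0$. Each row of $[H,A]$ has at most $\kappa+1\le|\mathcal J|$ entries, so it vanishes by (G1). Then $H$ commutes with $A$ and has a zero column, so $H=0$. By (G3), the map $H\mapsto(Hf_j)_{j\in\mathcal J}$ is injective too. Therefore $M=0$.

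It follows that $N=R=\alpha A+\beta I$. So $\dot C=cI$, $\dot A=\alpha A+\beta I$ and $\dot\nu=0$. For $j\in\mathcal J$, equation (5) and (G2) give

$$\dot\gamma_j=-\alpha\gamma_j,\qquad \dot u_j=-(c+\beta\gamma_j)u_j .$$

If $\xi=0$, this is a gauge direction, which proves (a). If $\xi=e_d$, then $M_d$ commutes with $A$ by (4). So $w=M_df_d=e^{\gamma_dA}M_db_d$, and (5) proves (c). □

## C PROOF OF THEOREM 1

The first lemma is a special case of Anonymous (2027, Theorem 3). We include their argument for completeness.

**Lemma 6** (Affine reduction). *Let $L>D\ge2$, and let all maximal minors of $F$ be nonzero. Equivalence implies $C\hat F=FJ_0$ and $Z^{(1:T)}\overset d=(J_0\hat Z^{(t)}+z_0)_t$, with $C$ invertible diagonal and $J_0$ invertible.*

*Proof.* Dividing characteristic functions shows that the noiseless laws agree, and hence so do their supports. With $h_v=g_v^{-1}\circ\hat g_v$, we obtain a $C^2$ diffeomorphism $\theta$ that transports the latent laws and satisfies $h_v(\hat F_v^\top z)=F_v^\top\theta(z)$. Differentiation gives

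$$C(z)\hat F=F\,d\theta(z),\qquad C(z)=\mathrm{diag}\big(h_v'(\hat F_v^\top z)\big).$$

So every row of $F$ is a left eigenvector of $d\theta(z)\,d\theta(0)^{-1}$. There are at least $D+1$ rows in general position, so this matrix equals $k(z)I$. For each $v$, the scalar $k(z)$ depends only on $\hat F_v^\top z$. Two nonparallel rows make it constant, so $\theta$ is affine. □

**Lemma 7** (Generic coincidence of images). *Let $\Phi$ and $\hat\Phi$ be analytic maps from open subsets of $\mathbb R^p$ and $\mathbb R^{\hat p}$ into one Euclidean space, with $\hat p\le p$. Let $\Phi$ be an immersion almost everywhere, and let $\hat{\mathcal B}\subset\mathbb R^{\hat p}$ be null. For almost every $x$, the equality $\Phi(x)=\hat\Phi(\hat x)$ implies that $\hat p=p$, that $\hat x\notin\hat{\mathcal B}$, and that the two maps are charts of the same submanifold germ at $x$ and $\hat x$.*

*Proof.* Use $p$-dimensional Hausdorff measure in the target. If $\hat p<p$, the image of $\hat\Phi$ is null. If $\hat p=p$, the images of $\hat{\mathcal B}$ and of the critical set are null, by the area formula.

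Cover the two regular sets by countably many balls on which the maps are embeddings. For two analytic $p$-dimensional submanifolds, the common points at which their germs differ form a null set, since locally they lie in the zero set of a nonzero analytic function. Discard all these null sets. Their preimages under $\Phi$ are null. □

**Step 1: a common tangent space.** Fix the gauge by setting one edge weight to $1$, $A_{11}=0$, $\mathbf 1^\top u_d=1$ and $C_{11}=1$. The domain of $\Phi$ then has dimension

$$p=|\mathfrak s|+2L+D^2-3 .$$

By Proposition 2(a), $\Phi$ is an immersion almost everywhere. Apply Lemma 7 to each of the finitely many structures with $|\hat{\mathfrak s}|\le|\mathfrak s|$, taking for $\hat{\mathcal B}$ the set where the competitor violates (G4). Its conclusion is invariant under row gains and column mixing. By Fubini's theorem, it holds at $C=I$, $J=I$ for almost all $(A,\gamma,u)$.

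Fix such parameters, also satisfying Lemmas 2 to 4. By (G3) and Lemma 6, an equivalent competitor gives $C\hat F\hat J=F$ with $\hat J=J_0^{-1}$. Lemma 7 now proves (a). In the case of equal sizes, it shows that the competitor satisfies (G4) and that both maps parameterize one germ $\mathcal M$ at $F$. Its tangent space is $\mathcal X$.

**Step 2: the latents.** Varying $\hat\gamma_j$ gives the tangent matrix

$$(C\hat A\hat f_j)\,(e_j^\top\hat J)\in\mathcal X .$$

By (G4), no vector in $C\hat A\hat f_j+\operatorname{col}F$ vanishes at $D+1$ sites. Proposition 2(b) therefore shows that row $j$ of $\hat J$ has one nonzero entry. So $\hat J$ is monomial, which proves (b). Relabel the modes to make it diagonal.

Each point of $\mathcal M$ has a mixing matrix $J'$ in the true chart and a mixing matrix $\hat J'$ in the competitor's chart. The preceding argument applies at almost every point of $\mathcal M$. By continuity,

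$$\hat J'J'^{-1}\text{ is diagonal throughout }\mathcal M. \tag{10}$$

**Step 3: moving one mode.** Put $\tilde A=C\hat AC^{-1}$. Let $\Sigma_1$ be the germ at $f_1$ traced by $e^{tA}b$, for $t$ near $\gamma_1$ and $b\in\nu U_1$ near $b_1$. Let $\hat\Sigma_1$ be the germ traced by the first column of $C\hat F\hat J$ as $(\hat\gamma_1,\hat u_1)$ varies. Both parameterizations are immersions modulo gauge. So these germs are manifolds of dimensions $\dim U_1+1$ and $\dim\hat U_1+1$.

Consider the points of $\mathcal M$ whose last columns are $f_2,\dots,f_D$. They include the manifold on which the first column is

$$e^{tA}b+\sum_{d\ge2}\eta_df_d . \tag{11}$$

By Proposition 2(c), its tangent space at $F$ is the whole kernel of the projection of $\mathcal X$ onto the last $D-1$ columns. By the implicit function theorem, there are no other such points near $F$.

Hence each $y\in\hat\Sigma_1$ has the form (11), and (10) forces $\eta=0$. So $\hat\Sigma_1\subset\Sigma_1$. The same holds for every mode, and thus $\dim\hat U_d\le\dim U_d$. Under the hypothesis of (c), equality of sizes forces $\dim\hat U_d=\dim U_d$ for all $d$. Therefore $\hat\Sigma_1=\Sigma_1$.

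**Step 4: the generator.** Put $\mathcal U=\nu U_1$. The vector field $y\mapsto\tilde Ay$ is tangent to $\hat\Sigma_1$, and hence to $\Sigma_1$. For $(t,b)$ near $(\gamma_1,b_1)$, this gives

$$e^{-tA}\tilde Ae^{tA}b=\sum_{k,l}e^{t(\lambda_l-\lambda_k)}(q_k^\top\tilde Aq_l)(q_l^\top b)\,q_k\ \in\ \mathcal U+\mathbb RAb .$$

By (G1), the exponents with $k\ne l$ are distinct and nonzero. Each corresponding term therefore lies in $\mathcal U+\mathbb RAb$. Every vector of this space has a zero entry, by (C2), whereas $q_k$ has none. So $q_k^\top\tilde Aq_l=0$ for $k\neq l$, and $\tilde Aq_k=\tau_kq_k$ for some numbers $\tau_k$.

The vectors $\tilde Ab$ and $Ab$ are now dependent modulo $\mathcal U$ for an open set of $b\in\mathcal U$. This is a polynomial condition, so it holds for all $b\in\mathcal U$. Let $\sigma(b)=\{k:q_k^\top b\ne0\}$. By (G1), $|\sigma(b)|>L-s$ for nonzero $b\in\mathcal U$.

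Take a nonzero $b$ for which $\sigma(b)$ is minimal under inclusion. Some nontrivial combination $(c\tilde A+c'A)b$ lies in $\mathcal U$. Its spectral support is contained in $\sigma(b)$, so by minimality it is a multiple of $b$. Here $c\neq0$, because the $\lambda_k$ are distinct. Thus $\tau_k$ is an affine function of $\lambda_k$ on $\sigma(b)$.

Vectors of minimal support span $\mathcal U$, so their supports cover all indices by (G2). Any two of these supports share at least $L-2s\ge2$ indices. The affine functions therefore agree, and

$$C\hat AC^{-1}=\alpha A+\beta I .$$

Since $\hat\Gamma$ has an edge, $\alpha\ne0$, and so $\hat\Gamma=\Gamma$. Symmetry of $A$ and $\hat A$ gives $C_{vv}/C_{xx}=\operatorname{sign}\alpha$ on every edge.

**Step 5: times and sources.** Put $\delta_d=\gamma_d-\alpha\hat\gamma_d$. From $f_d\propto C\hat f_d$ we obtain

$$e^{\delta_dA}b_d\propto C\hat b_d .$$

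Both $b_d$ and $\hat b_d$ are nonnegative and have zero entries, while $e^{tA}$ is entrywise positive for $t>0$. Hence $\delta_d\le0$. This forces $\alpha>0$, so $C$ is scalar. The same positivity argument, applied to $b_d\propto e^{-\delta_dA}\hat b_d$, gives $\delta_d=0$.

Finally, $\hat\nu=\nu$, so $u_d\propto\hat u_d$. The rational subspace $U_d\cap\hat U_d$ contains $u_d$, and by (G2) it equals $U_d$. Equality of dimensions gives $\hat U_d=U_d$. This proves (c). □

## D PROOF OF PROPOSITION 1

**(i)** Join every site of a clique $K$ on $\kappa-1$ sites to one end of a long path, and place the sources on the path. The maximum degree is $\kappa$, and (C2) holds if the path is long enough.

Since $|K|\ge D+2$, there is a rotation $O\ne I$ of the coordinates in $K$, arbitrarily close to $I$, with $OF=F$. The matrix $\hat A=OAO^\top$ is a generator on the same graph. Its Perron vector agrees with $\psi$ outside $K$. Keeping $\gamma$ and $u$ thus gives $\hat b_d=b_d=Ob_d$ and $\hat F=OF=F$.

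If $\hat A=\alpha A+\beta I$, comparison on the path gives $\hat A=A$, so $O$ commutes with $A$. When the spectrum is simple, this is impossible for a rotation $O\ne I$ close to $I$.

**(ii)** On six sites of a large graph, consider the triples $\{012,034,135,245\}$ and $\{013,024,125,345\}$ of Anonymous (2027, Theorem 2). Their incidence matrices satisfy $H_1O=H_2$, where $O=I-\frac12hh^\top$ and $h=(1,-1,-1,1)^\top$.

Give four modes one triple each, with unit amplitudes and a common time, and use the same remaining modes and generator in both models. The sizes agree, and $\hat F=F\,\mathrm{diag}(O,I)$. Take independent Gaussian latents whose first four variances are $1,2,3,5$. The transformed latents have a nondiagonal covariance, so (2) fails.

**(iii)** Choose $0<t<\min(\gamma_1,\gamma_2)$. The vectors $e^{-tA}f_1$ and $e^{-tA}f_2$ are positive and independent. Let $\eta>0$ be the largest number for which $\hat b_1=e^{-tA}(f_1-\eta f_2)$ is nonnegative. Then $\hat b_1$ is nonzero and has a zero entry.

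Use the singletons of its support as the units of mode 1, set $\hat\gamma_1=t$, and leave everything else unchanged. This replaces $f_1$ by $f_1-\eta f_2$. Replacing $Z_2$ by $Z_2+\eta Z_1$ preserves the observations, and it violates (2) for independent Gaussian latents. □
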